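# Mixing Low-Rank Matrices Raises the Rank to a Power

Claude

*Autonomous unpublished manuscript*

## Abstract

In mixture matrix completion (MMC), each observed entry is taken from one of $K$ matrices of rank $r$, and its source is hidden. Information-theoretically, the number of samples needed per column is linear in $r$, as it is for one matrix. We show that efficient methods need a higher power of $r$, and we determine that power in several cases. First, low-degree estimators need order $r^2$ samples per column already for two generic, noiseless square matrices. Second, for entries in $\{0,\dots,R\}$ and enough components they need order $r^R$, and a polynomial-time algorithm attains this order on every such mixture. Third, the worst-case exponent grows polynomially with $K$. Finally, under a standard assumption on noisy parities, it grows polynomially for all polynomial-time algorithms, even with known subspaces and no missing data.

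## 1 Introduction

A bounded matrix of rank $r$ can be completed accurately, in polynomial time, from order $r$ random entries per column [2]. Many data matrices interleave several low-rank matrices, for instance when several people rate movies from one account. This paper asks how much more data an efficient algorithm then needs.

**Related Work.** Pimentel-Alarcón [1] introduced MMC. He gave identifiability conditions for generic mixtures, met with $O(K\max\{r,\log d\})$ random samples per column, and concluded that mixing is essentially free information-theoretically. He left open the search for algorithms that approach this limit. He also observed that the problem seems difficult even with known subspaces or full data.

Efficient algorithms are known for related problems with Gaussian measurements, namely mixed matrix sensing [3] and mixed linear regression [4]. For worst-case covariates and labels, fitting two regressions is NP-hard [5]. For Boolean covariates, the regressions need not be identifiable [6]. None of these results gives the number of random entries needed for efficient MMC.

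Our lower bounds use two established approaches. One is the low-degree framework for estimation [7, 8], in its coordinate-degree form [9]. The closest work is that of Sohn and Wein [8], who use dual certificates to reach the Kesten–Stigum threshold of block models. The other is reduction from sparse parity, which Barak and Moitra [10] connected to tensor completion.

**Paper contributions.**

– **Two matrices square the cost.** We prove a low-degree lower bound of order $r^2$ for $K=2$, with exact observations and under the genericity assumption of [1].

– **The exponent is unbounded.** We construct $O(w^7)$ affine functions of $w$ bits whose unordered values reveal the parity of the bits and nothing else. This forces an exponent of order at least $K^{1/7}$.

– **Known subspaces and full data.** The same construction yields reductions from noisy parity, which apply to every polynomial-time algorithm.

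– **Matching algorithms.** A moment method attains the lower bounds for two integer matrices, and for every fixed rating scale with enough components. It needs no incoherence, genericity or separation.

## 2 Motivating Applications

**Recommender Systems.** Ratings lie on a short integer scale, and five stars correspond to $R=4$. Members of a household rate the same items, so their matrices can be strongly related. Our simplest hard instance consists of two users per account with opposite tastes.

**Networks, Vision and Metagenomics.** The other applications proposed in [1] also produce discrete data: hop counts, pixel intensities and nucleotides. Such matrices are never generic, so we treat both generic and integer mixtures.

## 3 Problem Statement

Let $r\le d\le n$, and let $\mathbf X^1,\dots,\mathbf X^K\in\mathbb R^{d\times n}$ have rank at most $r$. Independently for each entry $(i,j)$, draw a uniform label $k$ and put $Y_{ij}=X^k_{ij}$. The data matrix $\mathbf X_\Omega$ shows each $Y_{ij}$ independently with probability $p$. This is the sampling model of the simulations in [1]. A column has $pd$ samples on average.

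The *list* of entry $(i,j)$ is the multiset $\{X^1_{ij},\dots,X^K_{ij}\}$. The *error* of an algorithm is the expected fraction of the $dn$ entries whose list it gets wrong. Recovering the matrices gives the lists, so a lower bound for lists also applies to the goal of [1]. We say that *the subspaces are known* if, for each $k$, the algorithm is given a subspace of dimension at most $r$ containing the columns of $\mathbf X^k$.

Put $\lambda=\lfloor d^{1/40}\rfloor$. A *low-degree estimator* is a finite sum of square-integrable functions, each depending on at most $\lambda$ entries of $\mathbf X_\Omega$. Here "missing" counts as a value. This class contains all polynomials of degree $\lambda$, and so includes long runs of power iteration on any entrywise transform of the data.

We write $\circ$ for entrywise products and $|b|$ for Hamming weight. The letters $C,c$ in bounds denote positive absolute constants.

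### 3.1 The Subtleties of Efficient MMC

The average of a mixture has rank at most $Kr$ and is easy to estimate. However, it may carry no information.

**Example 1.** Let $\mathbf B,\mathbf B'$ be $0/1$ matrices of rank $\rho$, and define entrywise
$$\mathbf X^1=\mathbf B+2\mathbf B',\qquad \mathbf X^2=3-\mathbf X^1 .$$
The list is $\{0,3\}$ where $B_{ij}=B'_{ij}$, and $\{1,2\}$ elsewhere. So the data reveal only the exclusive-or of $\mathbf B$ and $\mathbf B'$. That matrix has $O(\rho)$ parameters per column, but its rank can be of order $\rho^2$.

**Remark 1.** In Example 1, swapping any set of rows between $\mathbf X^1$ and $\mathbf X^2$ preserves the law of the data, and keeps both ranks at most $2\rho+2$. This is why our upper bounds, which assume no genericity, recover lists.

## 4 Main Theoretical Results

We consider two kinds of mixtures. The second is the generic model of [1].

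> **(A1)** All entries of all $\mathbf X^k$ lie in $\{0,1,\dots,R\}$.
>
> **(A2)** The $\mathbf X^k$ are independent, and each has an absolutely continuous law on the variety of rank-$r$ matrices.

We start with two generic matrices. Let the rows of $\mathbf U\in\mathbb R^{d\times r}$ and $\mathbf V\in\mathbb R^{n\times r}$ be independent uniform unit vectors. Let $\mathbf U^k,\mathbf V^k$ be independent standard Gaussian matrices, and set
$$\mathbf X^k=\big((-1)^k\mathbf U+\delta\mathbf U^k\big)\big(\mathbf V+\delta\mathbf V^k\big)^{\mathsf T},\qquad k=1,2. \tag{1}$$
For $\delta>0$, this mixture satisfies A2 conditionally on every value of $(\mathbf U,\mathbf V)$. Let $x=1$ if $\frac12(|X^1_{11}|+|X^2_{11}|)$ exceeds the median of $|(\mathbf{UV}^{\mathsf T})_{11}|$, and let $x=-1$ otherwise.

> **Theorem 1.** Let $r\ge3$, $r^2\le\lambda$ and $p\sqrt{dn}\le r^2/4$. For all sufficiently small $\delta\ge0$, every low-degree estimator $f$ in model (1) satisfies
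> $$\mathbb E(f-x)^2\ \ge\ 1-Cd^{-1/6}. \tag{2}$$

The estimator $f=0$ has squared error $1$. So these estimators cannot even tell whether an entry is large or small. For square matrices, this lasts up to $r^2/4$ samples per column. For $d=r^{80}$ and $n=(r+1)d$, it lasts up to $r^{3/2}/5$ samples per column, whereas Theorem 2 of [1] asks for only $O(r)$. The proof is in Appendix B.

To reach higher powers of $r$, we extend Example 1 to more bits. A *$w$-bit parity encoding of size $K$ and range $R$* is a family of affine functions
$$g_1,\dots,g_K:\{0,1\}^w\to\{0,\dots,R\},$$
with repetitions allowed, and with the following property. The multiset $\{g_1(b),\dots,g_K(b)\}$ equals a fixed multiset $L_0$ for all $b$ of even weight, and a different fixed multiset $L_1$ for all $b$ of odd weight. The size can always be increased by adding zero functions.

> **Theorem 2.** For every $w\ge2$ there are $w$-bit parity encodings with
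> (a) $K=2^{w-1}$ and $R=w$, and with
> (b) $K=O(w^7)$ and $R=O(w^2)$.

Part (a) is the usual masking of a parity in private computation [11]. Part (b) is the main construction of this paper.

> **Theorem 3.** Suppose a $w$-bit parity encoding of size $K$ and range $R$ exists. Let $r>w$ and $q=\lfloor(r-1)/w\rfloor^w$. Suppose $q\le\lambda$ and $p\sqrt{dn}\le q/2$. Then there is a random mixture satisfying A1, with every list equal to $L_0$ or $L_1$, such that every low-degree estimator satisfies (2). Here $x=\pm1$ indicates the list of entry $(1,1)$.

Theorems 2 and 3 are proved in Appendix B.

Our next result covers all polynomial-time algorithms. A *noisy equation* for a uniform secret $s\in\{0,1\}^m$ is a pair $(a,\langle a,s\rangle+e\bmod 2)$, where $e$ is an independent Bernoulli$(1/4)$ bit. Equations are *pseudorandom* if polynomial-size circuits have advantage $o(1)$ in distinguishing them from equations with uniform right-hand sides. We use two standard assumptions: sparse learning parity with noise [12, 13], and its dense version [14].

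> **(A3)** For fixed $w\ge3$ and $\gamma>0$, $m^{w/2-\gamma}$ noisy equations with $a$ uniform of weight $w$ are pseudorandom.
>
> **(A4)** Polynomially many noisy equations with $a$ uniform in $\{0,1\}^m$ are pseudorandom.

> **Theorem 4.** Let $d,n$ be polynomial in $r$. In each case below, no polynomial-time algorithm has error at most $1/5$ on all mixtures satisfying A1, even if the subspaces are known.
>
> (a) A3 holds, $K,R,w\ge3$ and $\gamma>0$ are fixed, a $w$-bit parity encoding of size at most $K/4$ and range $R$ exists, and $pd\le r^{w/2-\gamma}$. This includes $p=1$.
>
> (b) A4 holds, $p=1$, and $K=O(r^7)$ and $R=O(r^2)$ are suitably chosen.

The proof is in Appendix A. Finally, we give upper bounds.

> **Theorem 5.** Let A1 hold, let $0<\epsilon<1$, and put $D=\min\{K,R\}$. Error at most $\epsilon$ is achieved:
>
> (a) by maximum likelihood, if $pd\ge 20K^3r\log(R+1)/\epsilon$;
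>
> (b) in polynomial time, if $pd\ge C'r^{D}$;
>
> (c) in polynomial time with known subspaces, if $pd\ge C'r^{\lceil D/2\rceil}\log 2r$.
>
> In (b) and (c), $K,R,\epsilon$ are fixed and $C'$ depends only on them.

The table collects the worst-case numbers of samples per column for large square matrices under A1. Lower bounds in the third column assume A3. Those in the last column are for low-degree estimators.

| Mixture | Unlimited time | Efficient, known subspaces | Efficient, unknown subspaces |
|---|---|---|---|
| $K=1$ | $O(r)$ | $O(r)$ | $O(r)$ |
| $K=2$, $R\ge2$ | $O(r)$ | $O(r\log r)$ | $\Theta(r^2)$ |
| Five stars, $K\ge32$ | $O(r)$ | $r^{2\pm o(1)}$ | $\Theta(r^4)$ |
| $R\ge3$, $K\ge2^{R+1}$ | $O(r)$ | $r^{R/2\pm o(1)}$ for even $R$ | $\Theta(r^R)$ |
| Large fixed $K\le R$ | $O(r)$ | $r^{cK^{1/7}}$ to $r^{\lceil K/2\rceil+o(1)}$ | $r^{cK^{1/7}}$ to $O(r^{K})$ |

**Remark 2.** We do not determine the exact exponent in the last row. In a parity encoding, $\sum_k g_k(b)^t$ has degree at most $t$ and depends only on the parity. It is therefore constant for $t<w$. Thus $L_0,L_1$ solve the Prouhet–Tarry–Escott problem of degree $w-1$. To our knowledge, no solutions of size $o(w^2)$ are known [15], so this method faces a barrier at exponent $\sqrt K$.

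## 5 Moment Algorithm for MMC

The algorithm estimates the power sums
$$\mathbf P_t=\sum_{k=1}^K(\mathbf X^k)^{\circ t},\qquad t=1,\dots,D,$$
and never assigns entries to components. It combines the method of moments with max-norm completion [16]. The max-norm $\gamma_2(\mathbf P)$ is the least value of $\max_i\|a_i\|\max_j\|b_j\|$ over all representations $P_{ij}=\langle a_i,b_j\rangle$. Put $B=KR^D$.

1. **Lift.** Let $\mathbf Z_t$ equal $(K/p)Y_{ij}^t$ on observed entries and $0$ elsewhere.
2. **Complete.** Project $\mathbf Z_t$, in Frobenius norm, onto $\{\mathbf P:\gamma_2(\mathbf P)\le Br^{t/2}\}$. This is a semidefinite program.
3. **Unmix.** Round to integers, and recover each list from its $D$ power sums.

If $D=K$, step 3 uses Newton's identities. If $D=R$, it solves a Vandermonde system for the multiplicities of $0,\dots,R$, using that they sum to $K$. Appendix A improves step 2 when the subspaces are known.

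The analysis uses two elementary facts. First,
$$\mathbf Z_t-\mathbf P_t\text{ has independent centered entries of size}\le B/p\text{ and variance}\le B^2/p. \tag{3}$$
Second, if $\hat P$ is the projection of $Z$ onto a closed convex set containing $P$, then
$$\#\{\text{coordinates with }|\hat P-P|\ge\tfrac12\}\le4\|\hat P-P\|^2\le4\langle Z-P,\hat P-P\rangle. \tag{4}$$
Solving the projections to small additive accuracy changes only the constants.

## Appendix A. MMC with Known Subspaces and Full Data

Known subspaces let us write a power of degree $t$ as a bilinear form in features of degree $\lceil t/2\rceil$. This is the lifting idea of PhaseLift [17].

**Proof of Theorem 5(c).** Put $s=\lceil D/2\rceil$. Let $\mathcal V\subset\mathbb R^d$ be spanned by the entrywise products of at most $s$ vectors from a single given subspace, including the empty product. Its dimension is $\rho\le K(r+1)^s$. Let $\phi_i\in\mathbb R^\rho$ be the rows of an orthonormal basis matrix of $\mathcal V$. The set
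$$I=\{i:\|\phi_i\|^2\le2\rho/(\epsilon d)\}$$
omits at most $\epsilon d/2$ rows.

Fix a column and write $t=t_1+t_2$ with $t_1,t_2\le s$. If $\mathbf x$ is that column of $\mathbf X^k$, then $\mathbf x^{\circ t_1}$ and $\mathbf x^{\circ t_2}$ lie in $\mathcal V$. The product of their norms is at most $dR^t$. Hence the column of $\mathbf P_t$ has entries $P_i=\phi_i^{\mathsf T}\mathbf Q\phi_i$, for a matrix with nuclear norm $\|\mathbf Q\|_*\le dB$.

In step 2, project the column $(Z_i)_{i\in I}$ of $\mathbf Z_t$ onto the convex set of all vectors of this form. By (4), the number of rounding errors is at most
$$8dB\,\Big\|\sum_{i\in I}(Z_i-P_i)\phi_i\phi_i^{\mathsf T}\Big\|.$$
Put $\beta=2\rho/(\epsilon pd)$. By (3), the summands have norm at most $B\beta$, and their total matrix variance is at most $B^2\beta$. When $\beta\log2\rho\le1$, the matrix Bernstein inequality [18] bounds the expected norm by $CB\sqrt{\beta\log2\rho}$. Summing over $t$, the error is at most $\epsilon/2+CDB^2\sqrt{\beta\log2\rho}$. This is at most $\epsilon$ for large $C'$. ∎

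**Proof of Theorem 4.** Put $m=r-1$. Give column $j$ a uniform secret $s_j\in\{0,1\}^m$. Give row $i$ a vector $a_i$, drawn as in A3 or A4. We define bits $b_{ij}\in\{0,1\}^w$ with parity $\sigma_{ij}=\langle a_i,s_j\rangle\bmod2$.

- In case (a), $b_{ij}$ is the restriction of $s_j$ to the support of $a_i$.
- In case (b), $b_{ij}=a_i\circ s_j$. Here $w=m$, and we use the encoding of Theorem 2(b).

Take three copies of the encoding, and one copy with its first input bit complemented. In case (a), add zero functions to reach $K$. Each function $g$ defines a matrix with entries $g(b_{ij})$.

Column $j$ of this matrix is an affine function of $s_j$, with coefficients determined by the $a_i$. So its columns lie in a subspace of dimension at most $m+1=r$, which can be computed without the secrets.

Apart from the added zeros, the list at $(i,j)$ consists of three copies of $L_{\sigma_{ij}}$ and one copy of $L_{1-\sigma_{ij}}$. Thus the list determines $\sigma_{ij}$. Moreover, $Y_{ij}$ can be sampled from the right-hand side $y$ of a noisy equation. We output $0$ with probability equal to the fraction of added zeros, and otherwise a uniform element of $L_y$.

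Suppose an algorithm has error at most $1/5$. Given challenge equations, choose a uniform entry $(i,j)$ and sample $\Omega$. Assign distinct challenge equations to row $i$ and to the other rows observed in column $j$. Draw the remaining $a$'s, the other secrets and the other columns directly. In case (a), Markov's inequality shows that $m^{w/2-\gamma/2}$ equations suffice with probability $1-o(1)$.

Fill column $j$ from the challenge, with one exception. At $(i,j)$, use a fresh uniform bit in place of the right-hand side $y_i$. Run the algorithm and read a prediction of $\sigma_{ij}$ from its list, predicting arbitrarily if the list is invalid. Accept if the prediction equals $y_i$.

If the right-hand sides are uniform, we accept with probability $1/2$. Now suppose the equations are genuine. Given everything else, the true noisy bit takes each value with probability at least $1/4$. Replacing it by a uniform bit therefore at most doubles the probability of any event. So the prediction equals $\sigma_{ij}$ with probability at least $3/5-o(1)$. It is independent of the noise in $y_i$, so we accept with probability at least $11/20-o(1)$.

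The encoding has polynomial size and can be built into the circuit. This contradicts A3 or A4. ∎

## Appendix B. Proofs

### B.1 Parity encodings

We need two lemmas. The first gives affine functions whose multiset of values is constant. This will let us subtract functions from a family.

**Lemma 1.** For $M\ge1$ and $b\in\{0,1\}^w$, the numbers
$$c+|b|\quad(0\le c<M),\qquad (M+t-1)(1-b_t)+\sum_{u>t}b_u\quad(1\le t\le w)$$
are a permutation of $0,\dots,M+w-1$.

*Proof.* Induct on $w$, starting at $w=0$. The last bit adds $b_w$ to all previous numbers, and introduces the new number $(M+w-1)(1-b_w)$. This is the one value that the others leave vacant. ∎

The second lemma gives a signed family of lines $z\mapsto\alpha z+c$ that cancels at every integer $|z|\le w$ except $z=0$. We write such a line as the monomial $\zeta^\alpha\xi^c$. Families that cancel are the switching components of discrete tomography, and the pigeonhole step below follows Alpers and Larman [15]. The additional step is to make exactly one cancellation fail.

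**Lemma 2.** There is $G\in\mathbb Z[\zeta,\xi]$, of degree $O(w)$ in $\zeta$ and $O(w^2)$ in $\xi$, with coefficients of size $O(w^3)$, such that
$$G(\xi^z,\xi)=0\ \text{ for all integers }0<|z|\le w,\qquad T(\xi):=G(1,\xi)\ne0 .$$

*Proof.* Put $N=8w$, $A=14w$ and $J=6AN$. There are $A^{2AJ}$ polynomials $\sum_{0\le\alpha<A,\,0\le c<J}W_{\alpha c}\zeta^\alpha\xi^c$ with coefficients in $\{0,\dots,A^2-1\}$.

For $0\le z<N$, substituting $\zeta=\xi^z$ gives a polynomial with at most $J+AN=7J/6$ coefficients. Each coefficient takes fewer than $A^3$ values. The $N$ substitutions together thus have fewer than $A^{7NJ/2}=A^{2AJ}$ outcomes. Subtracting two polynomials with the same outcome gives $W\ne0$, with coefficients smaller than $A^2$ in absolute value, such that $W(\xi^z,\xi)=0$ for $0\le z<N$.

As a polynomial in $\zeta$ over $\mathbb Q(\xi)$, $W$ has degree less than $14w$ and has the $8w$ distinct roots $\xi^z$. So the $6w$ roots with $w\le z<7w$ cannot all be multiple. Let $\xi^{z_0}$ be a simple root among them, and put
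$$G(\zeta,\xi)=\frac{W(\zeta\xi^{z_0},\xi)}{\zeta-1}.$$
Each coefficient of $G$ is a sum of at most $A$ coefficients of $W$. Since the root is simple, $G(1,\xi)\neq0$. For $0<|z|\le w$ we have $0\le z_0+z<N$, so $G(\xi^z,\xi)=0$. ∎

**Proof of Theorem 2.** For (a), take the functions $b\mapsto|b\oplus\kappa|$, where $\kappa\in\{0,1\}^w$ has even weight. They are affine in $b$, and $b\oplus\kappa$ runs through the parity class of $b$.

For (b), define the Laurent polynomial
$$F(\zeta,\xi)=\sum_{1\le u\le w,\ u\text{ odd}}G(\zeta\xi^{-u},\xi)=\sum_{\alpha,c}F_{\alpha c}\zeta^\alpha\xi^c .$$
For $0\le z\le w$, Lemma 2 shows that $F(\xi^z,\xi)$ equals $T(\xi)$ if $z$ is odd, and $0$ if $z$ is even. The nonzero terms satisfy $0\le\alpha\le A$, $|c|\le J$ and $|F_{\alpha c}|\le H$, for some integers $A=O(w)$, $J=O(w^2)$ and $H=O(w^4)$.

For each $1\le\alpha\le A$, put $M=\lceil(2J+1)/\alpha\rceil$. Form all functions $c_0+\alpha h(b)$, where $-J\le c_0<-J+\alpha$ and $h$ is one of the $M+w$ functions of Lemma 1. This family has $O(w^2)$ members, and its multiset of values is independent of $b$. It contains $\alpha|b|+c$ for every $|c|\le J$.

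Take $H$ copies of each of these $A$ families. Then, for each $\alpha\ge1$ and each $c$, change the multiplicity of $\alpha|b|+c$ by $F_{\alpha c}$. No multiplicity becomes negative. The resulting family has $O(w^7)$ members, with values of size $O(w^2)$. Since the terms of $F$ with $\alpha=0$ do not depend on $b$,
$$\sum_k\xi^{g_k(b)}=S(\xi)+T(\xi)\,\mathbb 1\{|b|\text{ odd}\}$$
for a fixed $S$. This generating function determines the multiset of values, and $T\ne0$. Adding a common constant makes all values nonnegative. ∎

### B.2 Low-degree lower bounds

The observations have no additive noise, so we build a dual certificate, in the spirit of [8], from the randomness of the missing entries. We may assume that $d$ exceeds an absolute constant, since otherwise (2) is vacuous.

View a set of entries as a bipartite graph on rows and columns, and put $e_0=(1,1)$. Call a graph $H$ *sparse* if it has at most $\lambda$ edges, omits $e_0$, and has no nonempty subgraph of minimum degree at least $3$. Define
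$$M_H=\sum_{\Gamma\subseteq H}(-1)^{|H\setminus\Gamma|}\,\mathbb E[x\mid Y_\Gamma],\qquad 
\Sigma=\sum_{H\text{ sparse}}(2p)^{|H|}\,\mathbb E M_H^2 .$$

**Lemma 3.** Let $x\in\{\pm1\}$ and $(Y_{ij})$ have any joint law, independent of $\Omega$. If $2p\sqrt{dn}\le\lambda$, every low-degree estimator satisfies $\mathbb E(f-x)^2\ge1-\Sigma-Cd^{-1/6}$.

*Proof.* Generate $\Omega$ in two steps. First draw a graph $\mathcal G$ with edge probability $2p$. Then keep each edge with probability $1/2$.

Call $\mathcal G$ *bad* if it has a subgraph with at most $\lambda$ edges that is not sparse. A graph with $e$ edges and minimum degree at least $3$ has at most $e/3$ rows and $e/3$ columns. So $\mathcal G$ is bad with probability at most
$$2p+\sum_{e=9}^{\lambda}(dn)^{e/3}e^{2e}(2p)^e\le\frac\lambda d+\sum_{e\ge9}(\lambda^3d^{-1/3})^e\le Cd^{-1/6}.$$

Put $W=x$ if $\mathcal G$ is bad. Otherwise put
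$$W=\sum_{\Gamma\subseteq\mathcal G,\ |\Gamma|\le\lambda}M_\Gamma\prod_{e\in\Gamma}(2\Omega_e-1).$$
Given $\mathcal G$, the signs $2\Omega_e-1$ are independent and uniform. Hence $\mathbb EW^2\le\Sigma+Cd^{-1/6}$.

Fix a graph $\mathcal G$ that is not bad. Then $f$ is a sum of terms $h(Y_H)\prod_{e\in H}\Omega_e$, with $H\subseteq\mathcal G$ and $|H|\le\lambda$. Such a term vanishes unless all of $H$ is observed. On that event, averaging $W$ over the remaining signs gives
$$\sum_{\Gamma\subseteq H}M_\Gamma=\mathbb E[x\mid Y_H],$$
by Möbius inversion. It follows that $\mathbb E[fW]=\mathbb E[fx]$. Therefore
$$\mathbb E(f-x)^2=1-\mathbb EW^2+\mathbb E(f-W)^2\ge1-\mathbb EW^2 .\qquad∎$$

Next suppose that rows have i.i.d. latent variables $u_i$, and that columns independently have i.i.d. latent variables $v_j$. Given these, the $Y_{ij}$ are independent, with law determined by $(u_i,v_j)$. The target $x$ is a function of $(u_1,v_1)$. We need two properties.

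- **(P1)** Given $u_i$ alone, or $v_j$ alone, $Y_{ij}$ has a fixed law $\nu$. Also $\mathbb E[x\mid u_1]=\mathbb E[x\mid v_1]=0$.
- **(P2)** Consider a path with $L\ge6$ edges, whose two ends may coincide. Given the latent variables at its ends, its values $y$ have density $1+\varphi$ with respect to $\nu^{L}$. Here $|\varphi|\le\eta(y)$ uniformly over the ends, and $\int\eta^2\,d\nu^L\le q^{6-L}$.

**Lemma 4.** If P1 and P2 hold, $1\le q\le\lambda$ and $2p\sqrt{dn}\le q$, then $\Sigma\le Cd^{-1/6}$.

*Proof.* Call row $1$ and column $1$ the *roots*, and put $H^+=H\cup\{e_0\}$.

*Step 1: the graphs that contribute.* By P1, deleting an edge that ends in a non-root leaf of $\Gamma$ does not change $\mathbb E[x\mid Y_\Gamma]$. Neither does deleting an edge in a component without roots. If $H$ has an edge of either kind, the terms of $M_H$ cancel in pairs. If $H$ misses a root, all terms vanish by P1. So we may assume that $H^+$ is connected and has minimum degree at least $2$.

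Let $H^+$ have $e$ edges and $e-s$ vertices, where $s\ge0$. Its *branch vertices* are the roots and the vertices of degree at least $3$. There are $b\le2s+2$ of them. They divide $H$ into $m=s+b-1\le3s+1$ paths.

By deleting leaves, we see that $\mathbb E[x\mid Y_\Gamma]$ depends only on the set $S$ of paths that $\Gamma$ contains entirely. Call it $\mu(S)$. The signs of the proper subsets of a path sum to $-1$, so
$$M_H=\sum_{S\subseteq[m]}(-1)^{m-|S|}\mu(S). \tag{5}$$

*Step 2: the size of $M_H$.* Fix the values $Y_H$. Call a path $\pi$ *long* if it has at least $6$ edges, and *weak* if it is long and $\eta_\pi\le1/(8m)$.

Fix a set $S_0$ of paths that are not weak. Let $\langle\cdot\rangle$ denote expectation over the branch latent variables, given the values on $S_0$. Paths are independent given these latent variables. So for a set $S$ of weak paths, Bayes' rule gives $\mu(S_0\cup S)=\Phi(\mathbb 1_S)$, where
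$$\Phi(z)=\frac{\big\langle x\prod_{\pi\text{ weak}}(1+z_\pi\varphi_\pi)\big\rangle}{\big\langle\prod_{\pi\text{ weak}}(1+z_\pi\varphi_\pi)\big\rangle}.$$
On the complex polydisc $|z_\pi|\le1/(4m\eta_\pi)$, the product is within $\exp(1/4)-1<1/3$ of $1$. Thus $\Phi$ is holomorphic there and $|\Phi|\le2$.

The alternating sum of $\Phi(\mathbb 1_S)$ is the sum of those Taylor coefficients in which every variable appears. All radii are at least $2$, so Cauchy's estimates bound this sum by $2\prod_{\pi\text{ weak}}8m\eta_\pi$. Summing over $S_0$ in (5) costs a factor $2$ for each remaining path. Hence
$$|M_H|\le2\prod_{\pi\text{ not long}}2\prod_{\pi\text{ long}}\min\{2,16m\eta_\pi\}.$$

Now square and take expectations given the branch latent variables. Each long path has density at most $1+\eta_\pi$, and
$$\min\{2,16m\eta\}^2(1+\eta)\le512m^2\eta^2 .$$
So each path of length $L$, long or not, contributes at most $512m^2q^{6-L}$. Since $m,q\le\lambda$,
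$$\mathbb EM_H^2\le4(512m^2q^6)^mq^{-(e-1)}\le(C\lambda^{24})^{s+1}q^{-(e-1)}. \tag{6}$$

*Step 3: counting.* Up to renaming its non-root vertices, $H$ is specified by $b$, the side of each branch vertex, and the ends and length of each path. Since $b\le2\lambda$, the number of such shapes with a given $s$ is at most
$$\sum_{b\le2s+2}2^b(4\lambda^3)^{3s+1}\le(C\lambda^9)^{s+1}.$$

Suppose a shape has $a$ rows and $a'$ columns. Then $a,a'\le e/2$ and $a+a'=e-s$. Using $d\le n$, its copies have total weight at most
$$d^{a-1}n^{a'-1}(2p)^{e-1}\le(2p\sqrt{dn})^{e-1}d^{-s-1}\le q^{e-1}d^{-s-1}.$$
Together with (6), this gives $\Sigma\le\sum_{s\ge0}(C\lambda^{33}/d)^{s+1}\le Cd^{-1/6}$. ∎

**Proof of Theorem 3.** Put $\rho=\lfloor(r-1)/w\rfloor$. Row $i$ receives a uniform sign $\sigma_i$ and a uniform type $t_i\in[\rho]^w$. Column $j$ receives a uniform table $v_j\in\{\pm1\}^{w\times\rho}$. Define bits by
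$$(-1)^{b^1_{ij}}=\sigma_i\,v_j(1,t_{i1}),\qquad(-1)^{b^a_{ij}}=v_j(a,t_{ia})\quad(2\le a\le w),$$
and put $X^k_{ij}=g_k(b_{ij})$. Each of the $w$ sign matrices has rank at most $\rho$. So $\mathbf X^k$ has rank at most $w\rho+1\le r$.

The list is determined by $\chi_{ij}=\sigma_i\prod_av_j(a,t_{ia})$, and $x=\chi_{11}$. Let $\nu$ be the average of the uniform laws on $L_0$ and $L_1$. Given the latent variables, $Y_{ij}$ has density $1+\theta(y)\chi_{ij}$ with respect to $\nu$, where $|\theta|\le1$. Given either end alone, $\chi_{ij}$ is a uniform sign. This proves P1.

For P2, expand the product of these densities along a path, and average over the interior vertices. A proper nonempty subset of the edges leaves some interior vertex with degree one, so it contributes zero. Hence $|\varphi|\le|\mathbb E[\prod\chi\mid\text{ends}]|$.

Averaging over an interior column with neighbors $i,i'$ gives $\sigma_i\sigma_{i'}\mathbb 1\{t_i=t_{i'}\}$. There are $h\ge(L-2)/2$ interior columns. The $h-1$ rows between them must all have a prescribed type, which has probability $q^{-(h-1)}$. So P2 holds with $\eta^2=q^{4-L}$. Lemmas 3 and 4 now give (2). ∎

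For Theorem 1 we use standard facts about spherical harmonics on $S^{r-1}$, for $r\ge3$ [19]. Let $\nu$ be the law of the inner product of two independent uniform unit vectors. Let $Q_\ell$ be the Gegenbauer polynomials with $Q_\ell(1)=1$, and let $N_\ell$ be the dimension of the harmonics of degree $\ell$.

- We have $|Q_\ell|\le1$ on $[-1,1]$, and $\int Q_\ell^2\,d\nu=1/N_\ell$.
- The reproducing kernel in degree $\ell$ is $N_\ell Q_\ell(\langle u,v\rangle)$.
- Averaging over $\{v:\langle u,v\rangle=y\}$ multiplies harmonics of degree $\ell$ by $Q_\ell(y)$.
- The $N_\ell$ increase, $N_\ell\ge2\ell+1$, and $N_2=(r-1)(r+2)/2$.

**Proof of Theorem 1.** Put $q=N_2$, so that $r^2/2\le q\le r^2$.

*The case $\delta=0$.* Here $Y_{ij}=\pm\langle u_i,v_j\rangle$ with a uniform sign. P1 follows from rotation invariance.

Consider a path with latent vectors $z_0,\dots,z_L$. Given $z_0$, its values $y_t$ are i.i.d. with law $\nu$. Given also $y$, the $z_t$ form a Markov chain. Step $t$ multiplies even harmonics by $Q_\ell(y_t)$ and, because of the random sign, annihilates odd ones. So $z_L$ has density $1+\varphi$, where
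$$\varphi=\sum_{\ell\ge2\text{ even}}N_\ell\,Q_\ell(\langle z_0,z_L\rangle)\prod_{t=1}^LQ_\ell(y_t).$$
This series is dominated by $\eta(y)=\sum_{\ell\ge2\text{ even}}N_\ell\prod_t|Q_\ell(y_t)|$. For $L\ge6$,
$$\|\eta\|_{L^2(\nu^L)}\le\sum_{\ell\ge2}N_\ell^{1-L/2}\le q^{3-L/2}\sum_{\ell\ge2}N_\ell^{-2}\le q^{3-L/2}.$$

By Bayes' rule, $1+\varphi$ is also the density of $y$ given almost every pair $(z_0,z_L)$. Both the conditional law and the series vary continuously with the ends, so this holds for every pair, including $z_0=z_L$. This proves P2, and Lemma 4 gives $\Sigma\le Cd^{-1/6}$.

*Small $\delta>0$.* By Lemma 3, it suffices to show that $\Sigma$ is continuous at $\delta=0$. The sum is finite, so fix a sparse $H$. Condition on the labels and the Gaussian matrices. Then $Y_H$ is a smooth function of $(\mathbf U,\mathbf V)$, which converges in $C^1$ as $\delta\to0$.

Since $H$ is sparse, we can order its vertices so that each has at most two earlier neighbors. Group each edge with its later endpoint. The Jacobian of the limiting map is then block triangular. Each diagonal block is surjective when the vector of the vertex and those of its earlier neighbors are linearly independent. This holds almost surely, because $r\ge3$.

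If maps converge in $C^1$ to a map whose differential is surjective almost everywhere, then their images of any finite absolutely continuous measure converge in total variation [20]. Apply this to the law of $(\mathbf U,\mathbf V)$, restricted to each value of the target at $\delta=0$. The target itself changes with probability tending to zero. After averaging over the conditioning, the law of $(x,Y_H)$ therefore converges in total variation.

It follows that the bounded functions $\mathbb E[x\mid Y_\Gamma]$, for $\Gamma\subseteq H$, converge in probability under the limiting law. Hence $\mathbb EM_H^2$ converges. ∎

### B.3 Upper bounds

**Proof of Theorem 5(a).** A matrix of rank at most $r$ is determined by $r$ rows and $r$ columns whose intersection has the same rank as the matrix. So the number of mixtures satisfying A1 is at most
$$\big(d^rn^r(R+1)^{r(d+n)}\big)^K\le(R+1)^{4Krn}.$$

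The uniform laws on two different lists have total variation distance at least $1/K$. Their Hellinger affinity is thus at most $\sqrt{1-1/K^2}\le1-1/(2K^2)$. Allowing for missing entries, it is at most $1-p/(2K^2)$.

Fix a candidate mixture with more than $\epsilon dn/2$ wrong lists. Apply Markov's inequality to the square root of the likelihood ratio. The candidate is at least as likely as the truth with probability at most
$$\exp\big(-p\epsilon dn/(4K^2)\big)\le(R+1)^{-5Krn}.$$
A union bound gives error at most $\epsilon/2+2^{-n}$. This is at most $\epsilon$, since $n\ge pd\ge2/\epsilon$. ∎

**Proof of Theorem 5(b).** We use three standard properties of the norm $\gamma_2$ (see [21]):
$$\gamma_2(\mathbf X)\le\sqrt{\operatorname{rank}\mathbf X}\,\max_{ij}|X_{ij}|,\qquad 
\gamma_2(\mathbf X\circ\mathbf X')\le\gamma_2(\mathbf X)\gamma_2(\mathbf X'),$$
and Grothendieck's inequality
$$\langle\mathbf E,\mathbf P\rangle\le2\gamma_2(\mathbf P)\max_{a\in\{\pm1\}^d,\,b\in\{\pm1\}^n}a^{\mathsf T}\mathbf Eb .$$

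The first two give $\gamma_2(\mathbf P_t)\le Br^{t/2}$, so $\mathbf P_t$ is feasible in step 2. By (3), Bernstein's inequality and a union bound over the $2^{d+n}$ pairs of sign vectors,
$$\mathbb E\max_{a,b}a^{\mathsf T}(\mathbf Z_t-\mathbf P_t)b\le CB\big(n\sqrt{d/p}+n/p\big)\le\frac{CB\,dn}{\sqrt{pd}} .$$
By (4) and Grothendieck's inequality, the expected fraction of entries with some wrongly rounded power sum is at most $CDB^2\sqrt{r^D/(pd)}$. This is at most $\epsilon$ for large $C'$. Step 3 is correct at every other entry. ∎

## Appendix C. More about our Assumptions

Theorems 1 and 3 are unconditional, but they concern a restricted class of estimators. Such bounds are standard evidence of hardness. They do not exclude algebraic methods such as lattice reduction. Theorem 4 excludes all polynomial-time algorithms, but it is conditional, and its exponent is half as large. Theorem 5(c) shows that this halving is real when the subspaces are known.

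Only Theorem 1 treats generic mixtures, and its $\delta$ may depend on the dimensions. The higher exponents are proved under A1. In the other direction, the moment algorithm uses integrality only in step 3. For real entries in $[-R,R]$, the same proof estimates the first $K$ power sums to any fixed mean squared error from $O(r^K)$ samples per column.

All our hard mixtures have strongly related components, whose low-order power sums cancel exactly or nearly. We make no hardness claim for independent centered Gaussian factors, as in the simulations of [1]. Our results indicate that an efficient algorithm with sample complexity linear in $r$ needs a quantitative assumption that prevents this cancellation, and that genericity alone does not provide one.
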